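# Worst-case memory of the implicit restart for the Tensor Infinite Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit restart for the tensor infinite Arnoldi method (TIAR) saves memory by truncating a singular value decomposition (SVD) of the coefficient tensor after every cycle. The known bound on these singular values decays factorially, but it contains the condition number of a Krylov matrix. We show that, without such a constant, no decay holds beyond what orthonormality implies. Suppose that $p$ out of $m\ge\max(2p,3)$ Ritz values are kept. On any disk centered at the origin we construct uniformly bounded analytic problems of size $n$, with eigenvalues close to the boundary, on which the restarted iteration converges. The rank of the basis reaches $n$ after polynomially many restarts, and at no restart is a nonzero singular value smaller than a constant times $n^{-1/2}$. Consequently, in exact arithmetic and with a small enough locking tolerance, SVD compression with drop tolerance $\varepsilon$ stores $\Theta(\varepsilon^{-2})$ vectors in the worst case. If degree reduction is used as well, this remains true for disks of radius at most one, whereas $O(\log(1/\varepsilon))$ vectors are stored for larger disks.

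## 1 Introduction

Let $\Omega=\{|\lambda|<R\}$ and let $M:\Omega\to\mathbb C^{n\times n}$ be analytic. The *nonlinear eigenvalue problem* (NEP) asks for the points of $\Omega$ at which $M$ is singular. We normalize $M(0)=I$ and write $M_i=M^{(i)}(0)$. The infinite Arnoldi method [7] approximates the reciprocals of the eigenvalues by applying the Arnoldi method to the operator

$$
\mathcal B\psi(\theta)=\int_0^\theta\psi(\hat\theta)\,d\hat\theta+\sum_{i\ge0}\frac{B^{(i)}(0)}{i!}\psi^{(i)}(0),\qquad B(\lambda)=\frac{I-M(\lambda)}{\lambda}.
$$

Its tensor version TIAR [6] expresses all coefficients of the Krylov basis in terms of $r$ vectors of length $n$. These vectors dominate the memory.

Restarting with exponential functions was introduced in [5]. Mele and Jarlebring [9] adapted the Krylov–Schur restart [13] to TIAR. This restart shortens the factorization from length $m$ to length $p$ without decreasing $r$, so they combine it with a truncated SVD and a reduction of the degree $d$. Their estimate for the singular values [9, Sect. 5.3] has the form

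$$
\sigma_i\le \frac{C\,d}{(i-p)!},\tag{1}
$$

where $C$ comes from the condition number of a Krylov matrix. They describe the bound with this constant as pessimistic [9, Observation 10], and they leave the peak value $r_{\max}$ of $r$ undetermined [9, Sect. 6]. For the related methods TOAR [8] and CORK [14], the rank is bounded in terms of the degree of a linearization. In TIAR the degree grows with every iteration.

We show that if the constant may depend only on $m$, $p$, $R$ and a bound for $M$, then the best possible replacement for (1) is $\sigma_i=O(i^{-1/2})$. This much holds for every orthonormal basis. The lower bound persists when the compression is carried out at every restart, and it gives the worst-case order $\varepsilon^{-2}$ of $r_{\max}$ for SVD compression. We assume exact arithmetic, a small locking tolerance, and $m\ge\max(2p,3)$, which covers all parameter choices in the experiments of [9]. We are not aware of an earlier lower bound for $r_{\max}$.

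Worst-case constructions are well established for linear problems. Ritz values can be prescribed for the Arnoldi method [2] and for the cycles of restarted GMRES [3], exact shifts can remove a wanted eigenvector [4], and exact orbits of restarted conjugate gradients have been obtained by fixed point arguments [1]. We also prescribe shifts and use a fixed point, but two further difficulties arise. First, $M$ controls only the constant term of $\mathcal B\psi$. Second, a direction with a small singular value is deleted at the next restart, so every direction must stay above the tolerance from the moment it appears.

Section 2 describes the algorithm and its Krylov spaces. In Section 3 we introduce a class of functions that stay bounded under repeated restarts, and in Section 4 we use them to prescribe the shifts. The example is constructed in Section 5, and its consequences for the memory are derived in Section 6.

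## 2 TIAR factorizations and the implicit restart

### 2.1 The algorithm

Throughout, $p\ge1$ and $s:=m-p\ge\max(p,2)$. Polynomials and power series in $\theta$ carry the Euclidean scalar product of their monomial coefficients, linear in the first argument. A TIAR factorization is an Arnoldi relation $\mathcal B\Psi_k=\Psi_{k+1}\underline H_k$ whose orthonormal basis is stored as

$$
\Psi_{k+1}(\theta)=Z\sum_{i=0}^d\theta^iA_i,\qquad Z\in\mathbb C^{n\times r},\quad Z^HZ=I.
$$

The *singular values of* $\Psi_{k+1}$ are those of $[A_0,\dots,A_d]$. They depend only on the span of the columns of $\Psi_{k+1}$, and they dominate the singular values of every unit function in that span.

**Definition 1 (Exact iteration).** The exact iteration starts from a constant function. In each cycle it expands the factorization to length $m$ and applies a Krylov–Schur restart that keeps the $p$ Ritz values of largest modulus. The *residual* of a Ritz pair $(\mu,u)$ is $\|\mathcal Bu-\mu u\|/\|u\|$.

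Algorithms 3 and 4 of [9] add three operations at each restart.

- *Locking* of Ritz pairs, which we apply when the residual is below a locking tolerance.
- *SVD compression*, which discards the singular values of $\Psi_{p+1}$ that do not exceed $\varepsilon$.
- *Degree reduction* to the smallest $\tilde d<d$, if there is one, such that
$$
\Big(\max_{\tilde d<i\le d}\|M_i\|\Big)\frac{d-\tilde d}{(\tilde d+1)!}<\varepsilon.\tag{2}
$$

The matrix $Z$ is enlarged only when a new vector lies outside its range. We assume that orthonormality is restored after an approximation. This matters only for upper bounds.

**Observation 2.** Orthonormality gives $\sum_i\sigma_i^2=p+1$ at every restart. Hence $\sigma_i\le\sqrt{(p+1)/i}$, and SVD compression guarantees $r_{\max}\le(p+1)\varepsilon^{-2}+m+1$.

### 2.2 Representation of the Krylov spaces

Put $\rho=2^{1/s}R$ and $x=\rho/\lambda$, so that $\Omega$ corresponds to $|x|^s>2$. We take the constant $e_1$ as starting function and write, for a polynomial $q$,

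$$
[q]=q(\rho\mathcal B)e_1,\qquad \mathcal K_j(q)=\{[qq_1]:\deg q_1<j\}.
$$

All contour integrals include the factor $1/(2\pi \mathrm i)$, and $\oint$ is taken over a large circle.

**Lemma 3.** Let $y(\lambda)=M(\lambda)^{-1}e_1=\sum_jy_j\lambda^j$. Then

$$
[q]=\oint q(x)\,y(\rho/x)\,e^{\rho\theta/x}\,\frac{dx}x.
$$

If $\deg q=t$, then $[q]$ has degree $t$ and its coefficients span $\operatorname{span}(y_0,\dots,y_t)$.

*Proof.* From $\lambda B(\lambda)y(\lambda)=y(\lambda)-e_1$ we get by induction $\mathcal B^ke_1=\sum_{i\le k}y_{k-i}\theta^i/i!$. This is the coefficient of $\lambda^k$ in $y(\lambda)e^{\lambda\theta}$, which proves the formula. The coefficient of $\theta^{t-j}$ in $[q]$ is a nonzero multiple of $y_j$ plus a combination of $y_0,\dots,y_{j-1}$. ∎

In particular, the exact iteration never breaks down. The next lemma is a form of the standard description of a restart by exact shifts [12, 13].

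**Lemma 4.** Suppose that a cycle has the Krylov space $\mathcal K_m(q)$. Let $f$ and $\pi$ be coprime monic polynomials of degrees $s$ and $p$, and let $P$ be the orthogonal projector onto $\mathcal U=\mathcal K_p(fq)$. Assume that

$$
\big\langle(I-P)[\pi fq],\,[\pi x^jq]\big\rangle=0,\qquad j=0,\dots,s-1,\tag{3}
$$

and that the Ritz values of $\rho\mathcal B$ on $\mathcal U$ are larger in modulus than all zeros of $f$. Then the restart keeps $\mathcal U$, the basis $\Psi_{p+1}$ spans $\mathcal K_{p+1}(fq)$, and the next cycle has the space $\mathcal K_m(fq)$.

*Proof.* We have $(I-P)[\pi fq]=[\tilde\pi fq]$, where $\tilde\pi$ is the monic polynomial whose zeros are the Ritz values on $\mathcal U$. Every polynomial of degree less than $m$ equals $fq_1+\pi q_2$ with $\deg q_1<p$ and $\deg q_2<s$. Thus (3) gives $[\tilde\pi fq]\perp\mathcal K_m(q)$, so $\tilde\pi f$ is the characteristic polynomial of $\rho H_m$. The invariant subspace belonging to $\tilde\pi$ corresponds to $\mathcal K_p(fq)$. ∎

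## 3 Inputs with bounded response

After an initial phase, our shifts will be the zeros of $\omega(x)=x^s-1$. Let

$$
\Gamma=\{x:|\omega(x)|=1\},\qquad X=\{x\ne0:|\omega(x)|\ge1\}.
$$

The curve $\Gamma$ consists of $s$ loops that meet at the origin. It therefore carries infinitely many nearly orthogonal exponentials $e^{\rho\theta/x}$ at which the filter $\omega$ has modulus one. Their norms blow up as $x\to0$, and we compensate with the weight

$$
W=V^{-3}\exp\Big(\frac{4\rho\,(1-V^{1/s})}{\cos(\pi/2s)}\Big),\qquad V(x)=1-(4x)^{-s}.
$$

We use the principal root, so $W$ is analytic and nonzero where $\operatorname{Re}V>0$. This region contains $\{|x|>1/4\}$. It also contains $X$, because $\operatorname{Re}x^{-s}\le1/2$ on $X$. Moreover $W(\infty)=1$.

For a scalar or vector function $\phi$ that is meromorphic at infinity, define

$$
E(x)=(1-1/\omega)^2\,W e^{\rho\theta/x},\qquad F[\phi]=\oint\phi(x)E(x)\,dx.
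$$

Then $F[\phi]$ is a polynomial in $\theta$. If $\phi=a/x+O(x^{-2})$, it is the constant $a$. We define $\tilde E$ and $\tilde F$ in the same way, with the first power of $1-1/\omega$ in place of the second.

Below, $q$ ranges over a bounded set of polynomials. The letters $c$ and $C$ denote positive constants that depend only on $m$, $p$, $R$ and the bounded sets involved.

**Lemma 5.** The following estimates hold, and (a) and (b) also hold for $\tilde E,\tilde F$.

(a) If $\deg q\le2s$, then $\|F[q\omega^k]\|\le C(1+|k|)^{-2}$ for $k\in\mathbb Z$.

(b) Let $\deg q\le s$ and let $\xi$ lie in a bounded subset of $X$. Then $F[q\omega^k/(x-\xi)]$ is zero for $k\le-2$, is bounded for $k=-1$, and for $k\ge0$ equals
$$
q(\xi)\,\omega(\xi)^kE(\xi)+O\big(1/(k+1)\big).
$$

(c) If $\xi\in\Gamma$ and $0<|\xi|\le1/2$, then $\|E(\xi)\|\ge\|\tilde E(\xi)\|\ge c|\xi|^{3s+1/4}$.

*Proof.* We use the modified Bessel function $I_0$ and the relation

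$$
\|e^{\lambda\theta}\|^2=I_0(2|\lambda|)\asymp e^{2|\lambda|}(1+|\lambda|)^{-1/2}.\tag{4}
$$

On $X$ we have $\operatorname{Re}V\ge1/2$ and $|V|\ge|4x|^{-s}$. Hence $\operatorname{Re}V^{1/s}\ge\cos(\pi/2s)/|4x|$ and $|W|\le C|x|^{3s}e^{-\rho/|x|}$. As $x\to0$ in $X$, we also have $W'/W=O(|x|^{-2})$ and $(W'/W)'=O(|x|^{-3})$. Since multiplication by $\theta$ is an isometry,

$$
\|E^{(i)}(x)\|\le C|x|^{3s-2i},\qquad x\in X,\quad|x|\le2,\quad i=0,1,2.
$$

In particular, the contour can be moved to $\Gamma$.

(a) The integral vanishes for $k\le-3$, so it suffices to treat $k\ge0$. Put $Y=x^{-2s}qE$. Since $s\ge2$, the functions $Y$, $xY'$ and $x^2Y''$ are bounded on $\Gamma\setminus\{0\}$. Two integrations by parts along each loop, with vanishing boundary terms, give

$$
F[q\omega^k]=\frac1{s^2(k+1)(k+2)}\int_\Gamma\omega^{k+2}\big((s+1)Y+(s+3)xY'+x^2Y''\big)\,dx .
$$

(b) The cases $k<0$ follow from the behavior at infinity. Let $k\ge0$, $w=\omega(\xi)$ and $q_\xi=(\omega-w)/(x-\xi)$. If $|w|>1$, we move the contour to $\Gamma$ and expand $1/(\omega-w)$ there:

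$$
F\Big[\frac{q\omega^k}{x-\xi}\Big]=q(\xi)w^kE(\xi)-\sum_{i\ge0}w^{-i-1}F[qq_\xi\omega^{k+i}].
$$

By (a), the series is $O(1/(k+1))$ and the identity extends by continuity to $|w|=1$.

(c) We have $|1-1/\omega(\xi)|=|2-\xi^s|\ge1$. On $\Gamma$ the real part of $V$ is constant. As $x\to0$ along $\Gamma$, this gives $|\arg V|=\pi/2+O(|x|^s)$ and $|V|^{1/s}=(1+O(|x|^s))/|4x|$. Hence $|W|\ge c|x|^{3s}e^{-\rho/|x|}$ on $\Gamma$, and (4) applies. ∎

**Definition 6 (Input).** An *input of size at most* $\Lambda$ is a series $\phi=\sum_{i\ge1}q_i\omega^{-i}$, where the $q_i$ are polynomials of degree less than $s$ whose scalar or vector coefficients have norm at most $\Lambda$. The input is *finite* if the series terminates.

**Observation 7.** For such an input, $\deg q\le s$ and $k\in\mathbb Z$,

$$
\|F[q\omega^k\phi]\|+\|\tilde F[q\omega^k\phi]\|\le C\Lambda,\qquad \sup_{|x|^s>2}\|(1-1/\omega)^2\phi\|\le C\Lambda.\tag{5}
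$$

The first bound follows from Lemma 5(a). For the second, put $\zeta=1/\omega$. Then $|x|^s>2$ is equivalent to $|1-\zeta|^2<2(1-|\zeta|^2)$, and in this region $\|\phi\|\le C\Lambda/(1-|\zeta|)$.

## 4 Prescribing the shifts

To enforce (3) with $f=\omega$, we need control of the vectors

$$
G_k(\phi)=\Big(\big\langle F[\omega^{k+1}\phi],\,F[x^j\omega^k\phi]\big\rangle\Big)_{j=0}^{s-1}\in\mathbb C^s.
$$

They vanish for $k<0$. If $\phi$ is finite, they are summable by Lemma 5(a). Dividing $\phi$ by $\omega$ delays the sequence by one step, and inputs with orthogonal directions contribute additively. The next theorem shows that these two operations produce every bounded sequence.

**Theorem 8.** There are finite scalar inputs $\phi_1=x^{s-1}/\omega,\ \phi_2,\dots,\phi_J$ with the following property. For every sequence $\gamma=(\gamma_k)_{k\ge0}$ in the closed unit ball of $\mathbb C^s$ there are weights $\alpha_{i,k}\in[1,C]$ such that

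$$
\sum_{i=1}^J\sum_{t=0}^k\alpha_{i,t}\,G_{k-t}(\phi_i)=\gamma_k,\qquad k\ge0.\tag{6}
$$

Each $\alpha_{i,k}$ is a continuous function of $\gamma_0,\dots,\gamma_k$.

*Proof.* Regard $G_k(\phi)$ as a vector in $\mathbb R^{2s}$, and put $\hat G(\phi;\zeta)=\sum_k\zeta^kG_k(\phi)\in\mathbb C^{2s}$. We first prove two claims, in which $\phi$ ranges over the finite scalar inputs.

(A) For $|\zeta|\le1$, the vectors $\hat G(\phi;\zeta)$ span $\mathbb C^{2s}$.

(B) For $0\le\zeta\le1$, their nonnegative combinations fill $\mathbb R^{2s}$.

A linear functional applied to $\hat G(\phi;\zeta)$ has the value $\mathcal H(\phi,\phi)$, where

$$
\mathcal H(\phi,\phi')=\sum_{k\ge0}\zeta^k\Big(\big\langle F[\omega^{k+1}\phi],F[q_1\omega^k\phi']\big\rangle+\big\langle F[q_2\omega^k\phi],F[\omega^{k+1}\phi']\big\rangle\Big)
$$

and $\deg q_1,\deg q_2<s$. Real functionals correspond to $q_1=q_2$. If (A) fails, polarization gives $\mathcal H\equiv0$ for some $(q_1,q_2)\ne(0,0)$. If (B) fails, then $\mathcal H$ is positive semidefinite for some $q_1=q_2\ne0$.

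*The case $\zeta=0$.* By symmetry we may assume $q_1\ne0$. For $\phi=x^{s-1}/\omega^2$ and $\phi'=x^{s-1-\deg q_1}/\omega$ we find $\mathcal H(\phi,\phi)=0$ and $\mathcal H(\phi,\phi')\ne0$. Thus $\mathcal H$ is neither zero nor semidefinite.

*The case $\zeta\ne0$.* Take $\xi,\xi'\in X$ such that $w=\omega(\xi)$ and $w'=\omega(\xi')$ satisfy $|w|=|w'|$ and $\zeta w\bar w'=1$. For a positive integer $\ell$, the function $\phi_\xi=(1-(w/\omega)^\ell)/(x-\xi)$ is a finite input. By Lemma 5(b), the sequence $w^{-k}F[q\omega^k\phi_\xi]$ equals $q(\xi)E(\xi)$ for $0\le k<\ell$ and zero for $k\ge\ell$, up to errors whose squared norms have a sum bounded independently of $\ell$. Therefore

$$
\lim_{\ell\to\infty}\frac{\mathcal H(\phi_\xi,\phi_{\xi'})}{\ell}=\big(w\,\overline{q_1(\xi')}+q_2(\xi)\,\bar w'\big)\big\langle E(\xi),E(\xi')\big\rangle.\tag{7}
$$

Suppose that $\mathcal H\equiv0$. If $w,w'\ne\pm1$, the last factor in (7) is a nonzero multiple of $\sum_i(\rho^2/(\xi\bar\xi'))^i/(i!)^2$. Also, $(\xi\bar\xi')^s=(1+w)(1+1/(\zeta w))$ is a nonconstant rational function of $w$. Hence, for all but countably many $w$ on the circle $|w|=|\zeta|^{-1/2}$, the first factor vanishes for all $s$ choices of $\xi$ and all $s$ choices of $\xi'$. This forces $q_1$ and $q_2$ to be constant. Then $\zeta w^2\bar q_1=-q_2$ for infinitely many $w$, so $q_1=q_2=0$. This proves (A).

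Suppose that $\mathcal H$ is semidefinite. With $\xi'=\xi$, relation (7) and continuity give $\operatorname{Re}(q_1/\omega)\ge0$ on the curve $|\omega|=\zeta^{-1/2}$. This function is harmonic outside the curve and vanishes at infinity. The minimum principle yields $q_1=0$, which proves (B).

*A right inverse.* At each $\zeta$, the claims are witnessed by finitely many inputs, and the same inputs work in a neighborhood. By compactness, one family $\phi_1,\dots,\phi_J$ works for all $\zeta$, and we may include $x^{s-1}/\omega$ in it. Let $\mathsf G(\zeta)$ be the matrix with columns $\hat G(\phi_i;\zeta)$.

Its entries lie in the Banach algebra $\mathcal A$ of power series with absolutely summable coefficients. By the Wiener–Gelfand theorem, finitely many elements of $\mathcal A$ with no common zero in $|\zeta|\le1$ generate the unit ideal (see [11, Ch. 11]). By (A), this applies to the maximal minors of $\mathsf G$. Cramer's rule then gives a matrix $\mathsf G^+$ over $\mathcal A$ with $\mathsf G\mathsf G^+=I$. Taking real parts, we may assume that its coefficients are real.

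*A positive null vector.* By (B), $\mathsf G(\zeta_0)$ has a strictly positive null vector for every $\zeta_0\in[0,1]$. Applying $I-\mathsf G^+\mathsf G$ extends it to nearby $\zeta$, and a partition of unity gives a continuous positive null vector on $[0,1]$. We approximate this vector by a real polynomial and apply $I-\mathsf G^+\mathsf G$ again. The result is a vector $a(\zeta)=\sum_ia_i\zeta^i$ over $\mathcal A$, with real coefficients, such that $\mathsf Ga=0$ and $a>0$ on $[0,1]$.

We make the coefficients positive with a multiplier, as in Pólya's theorem on positive forms [10]. Let $\tau_k=\min(1,\max(k,0)/\ell)$ and $h(\zeta)=\sum_{k\ge0}h_k\zeta^k$, where $h_k=(\tau_1\cdots\tau_k)^{-1}\in[1,\ell^\ell]$. The $k$th coefficient of $ha$ is

$$
h_k\sum_{i\ge0}a_i\,\tau_k\tau_{k-1}\cdots\tau_{k-i+1}.
$$

The sum differs from $a(\tau_k)$ by at most $\sum_i\|a_i\|\min(1,i^2/\ell)$, which tends to zero as $\ell\to\infty$. For a large fixed $\ell$, all entries of all coefficients of $ha$ therefore lie between two positive constants. The coefficients of

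$$
\alpha(\zeta)=C_0\,h(\zeta)a(\zeta)+\mathsf G^+(\zeta)\sum_k\gamma_k\zeta^k
$$

have the required properties when $C_0$ is large. ∎

## 5 The slow decay of singular values

**Theorem 9.** Let $m\ge\max(2p,3)$ and $R>0$. There are positive constants $K_0$, $\kappa$ and $n_0$, depending only on $m,p,R$, such that for every $n>n_0$ there exist an analytic $M:\Omega\to\mathbb C^{n\times n}$ and an integer $N\le K_0n^{6s+3}$ with the following properties.

(i) We have $M(0)=I$ and
$$
M(\lambda)=\operatorname{diag}\Big(\prod_{l=1}^p(1-\lambda/\lambda_l),1,\dots,1\Big)S(\lambda)^{-1},\tag{8}
$$
where $S$ is analytic and $\|M\|,\|S\|,\|S^{-1}\|\le K_0$ on $\Omega$. The eigenvalues $\lambda_l\in\Omega$ are at least $\kappa$ apart.

(ii) In the exact iteration started from $e_1$, the kept Ritz values converge to the numbers $1/\lambda_l$ and their residuals tend to zero. At the first $N$ restarts, all $p$ residuals are at least $\kappa$.

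(iii) At every restart, all nonzero singular values of $\Psi_{p+1}$ are at least $\kappa/\sqrt n$. From restart $N$ on, there are $n$ of them.

The proof occupies the rest of this section.

### 5.1 Construction of the NEP

We use positive integers $D,L,T_0,T$ and numbers $\eta,\nu\in(0,1)$. They will be fixed in the order $(D,\eta),\nu,L,T_0,T$, independently of $n$. Put

$$
n_0=p+JD,\quad T_j=T_0j^{6s+2},\quad k_1=1,\quad k_{j+1}=k_j+T_j,\quad \delta=1/k_{n+1}.
$$

**Eigenvalues and directions.** For $l=1,\dots,p$, let $\mu_l=(2+\delta)^{1/s}e^{2\pi\mathrm il/s}$ and $\lambda_l=\rho/\mu_l\in\Omega$. These points are uniformly separated because $p\le s$. Set

$$
\pi(x)=\prod_{l=1}^p(x-\mu_l),\qquad v(x)=\sum_{j=1}^{n_0}x^{1-j}e_j.
$$

Choose an orthonormal basis $z_1,\dots,z_n$ such that $z_j=e_j$ for $j>n_0$ and all $v(\mu_l)$ lie in $\operatorname{span}(z_1,\dots,z_p)$.

**The input that controls the shifts.** Given $\gamma$ as in Theorem 8, let

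$$
\Phi_0=\sum_{i=1}^J\sum_{t\ge0}\sqrt{\alpha_{i,t}}\;\omega^{-t}\phi_i\;z_{p+i+J(t\bmod D)}.
$$

This is an input of size at most $C$. In $G_k(\Phi_0)$, the products of each term with itself add up to the left side of (6). Two different terms interact only if they have the same direction, and then their delays $t,t'$ differ by at least $D$. By Lemma 5(a), such a pair contributes at most $C(1+|k-t|)^{-2}(1+|k-t'|)^{-2}$. The same argument applies to the norm, where we use $F[\phi_1]=1$. For $k\ge0$ we obtain

$$
\|G_k(\Phi_0)-\gamma_k\|\le C/D,\qquad \|F[\omega^k\Phi_0]\|^2\ge1-C/D.\tag{9}
$$

**The inputs that create the rank.** For $j\ge1$, choose $\xi_j\in\Gamma$ with $|\xi_j|=\rho/(Lj)^2$, where $L^2\ge2\rho$. Put $w_j=\omega(\xi_j)$ and $\hat E_j=E(\xi_j)/\|E(\xi_j)\|$, and define

$$
\chi_j=\frac1{T_j\|E(\xi_j)\|}\sum_{t=k_j}^{k_{j+1}-1}\frac{(w_j/\omega)^t}{x-\xi_j},\qquad \beta_j=\sum_{t=k_j}^{k_{j+1}-1}\pm\frac{x^{s-1}}{\omega^{t+1}}.
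$$

Both functions are $O(x^{-1-sk_j})$ at infinity. The first one slowly builds up $\hat E_j$, and the second keeps the direction above the tolerance in the meantime. The term $t=k$ of $\beta_j$ adds $\pm1$ to $F[\omega^k\beta_j]$, and later terms add nothing. We can therefore choose the signs successively so that the value at $\theta=0$ satisfies

$$
|F[\omega^k\beta_j](0)|\ge1,\qquad k_j\le k<k_{j+1}.\tag{10}
$$

Let $\Pi$ be the orthogonal projector onto the closed span of the $\hat E_j$.

**Lemma 10.** Given $\nu$, the following statements hold if $L$ and then $T_0$ are large enough.

(a) For every finite sequence $a$, we have $\frac12\|a\|\le\|\sum_ja_j\hat E_j\|\le2\|a\|$.

(b) We have $\|\Pi1\|\le\nu$, and $\|\Pi F[\omega^k\phi]\|\le\nu$ for all $k$ and all scalar inputs of size at most $1/\nu$.

(c) We have $\|F[\omega^k\chi_j]-\tau_{j,k}w_j^k\hat E_j\|\le\nu/j$, where $\tau_{j,k}\in[0,1]$ and $\tau_{j,k}=1$ for $k\ge k_{j+1}$.

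(d) Every $\chi_j$ satisfies (5) with $\Lambda=1$.

*Proof.* By (4),

$$
|\langle\hat E_i,\hat E_j\rangle|\le\frac{I_0(2L^2ij)}{\sqrt{I_0(2L^2i^2)\,I_0(2L^2j^2)}}\le Ce^{-L^2(i-j)^2}.
$$

The Gram matrix thus tends to the identity in norm as $L\to\infty$, which gives (a).

For fixed $i$, (4) also gives $\sum_j|\langle\theta^i,\hat E_j\rangle|^2\to0$. With (a), this shows that $\Pi f\to0$ for every polynomial $f$. Lemma 5(a) and dominated convergence yield $\sum_{k\in\mathbb Z}\|\Pi F[x^i\omega^k]\|\to0$ for $0\le i<s$, and (b) follows.

Let $\tau_{j,k}$ be the fraction of the indices $t$ in $\chi_j$ with $t\le k$. Lemma 5(b) gives

$$
F[q\omega^k\chi_j]=\tau_{j,k}\,q(\xi_j)\,w_j^k\hat E_j+O\Big(\frac{1+\log T_j}{T_j\|E(\xi_j)\|}\Big).
$$

The same holds for $\tilde F$, with $\tilde E(\xi_j)/\|E(\xi_j)\|$ in place of $\hat E_j$. By Lemma 5(c), $\|E(\xi_j)\|^{-1}\le C(Lj)^{6s+1/2}$, so the error is at most $\nu/j$ for large $T_0$. This proves (c) and the first bound in (d).

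For $|x|^s>2$ we have $|w_j/\omega|\le1$ and $|1-w_j/\omega|\ge1/3$. Summing the geometric series gives $|\chi_j|\le C/(T_j\|E(\xi_j)\|)\le C$. ∎

Let $c_j=n_0^{-1/2}$ for $j\le n_0$ and $c_j=n^{-1/2}$ for $j>n_0$. The complete input is

$$
\Phi=\Phi_0+\eta\sum_{j=1}^nc_j(\chi_j+\beta_j)z_j.
$$

Since $\sum_jc_j^2\le2$, the bounds (5) hold for $\Phi$ with $\Lambda=1$ and for $\Phi-\Phi_0$ with $\Lambda=\eta$. Their constants do not depend on the parameters.

**The matrix function.** Let $T\ge s+n_0$ be a multiple of $s$, and let $Q$ be the polynomial part of $x^{T+p}v/W$ at infinity. Put

$$
b(x)=x^{-T-p}\,W\big(Q+x(1-1/\omega)^2\Phi\big).
$$

At infinity,

$$
b=v+x^{-T-p}F[\Phi_0]+O(x^{-T-p-1}).\tag{11}
$$

Let $S(\lambda)$ be the identity matrix with its first column replaced by $b(\rho/\lambda)$, and define $M$ by (8). Then $M(0)=I$ and $y=x^pb/\pi$, so Lemma 3 reads

$$
[q]=\oint\frac{x^{p-1}q}{\pi}\,b\,e^{\rho\theta/x}\,dx.\tag{12}
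$$

For $k\ge0$ we introduce

$$
g_k=[\pi x^T\omega^k],\qquad u_{l,k}=\mu_l^{1-T-p}(1+\delta)^{-k}\Big[\frac{\pi x^T\omega^k}{x-\mu_l}\Big].
$$

The functions $u_{1,k},\dots,u_{p,k}$ form a basis of $\mathcal U_k=\mathcal K_p(x^T\omega^k)$. From now on, $o(1)$ refers to $T\to\infty$ with the other parameters fixed. It is uniform in $n$, $k$, $\gamma$, $\delta\in[0,1]$ and the choice of the $z_j$.

**Lemma 11.** We have $b=v+o(1)$ uniformly for $|x|^s>2$. For $\deg q<s$ and $k\ge0$,

$$
[\pi x^Tq\omega^k]=F[q\omega^k\Phi]+o(1),\qquad u_{l,k}=v(\mu_l)e^{\lambda_l\theta}+o(1).\tag{13}
$$

*Proof.* The function $v/W$ is analytic for $|x|>1/4$, including infinity, so its coefficient of $x^{-i}$ is $O(3^{-i})$. Hence $x^{-T-p}WQ=v+o(1)$ for $|x|\ge1$, and $Q=O(2^{-T})$ for $|x|\le1/2$. The first assertion now follows from (5).

Let $f=q\omega^k$ or $f=\omega^k/(x-\mu_l)$. By (12),

$$
[\pi x^Tf]=F[f\Phi]+\oint f\,x^{-1}QWe^{\rho\theta/x}\,dx.
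$$

Move the last contour to the boundary of $\{|\omega|\le1,\ |x|\le1/2\}$. There $f$ and $x^{-1}We^{\rho\theta/x}$ are bounded, so the integral is $o(1)$. This proves the first formula in (13).

For the second choice of $f$ we also collect the residue at $\mu_l$, which contributes $v(\mu_l)e^{\lambda_l\theta}+o(1)$ to $u_{l,k}$. Since $|\mu_l|\ge2^{1/s}$, it remains to bound $(1+\delta)^{-k}F[f\Phi]$ by a constant. With the polynomial $q_l=(\omega-1-\delta)/(x-\mu_l)$,

$$
(1+\delta)^{-k}f=\frac1{x-\mu_l}+\sum_{i=0}^{k-1}(1+\delta)^{-i-1}q_l\omega^i.
$$

We have $F[\Phi/(x-\mu_l)]=0$ and $F[q_l\omega^i\Phi]=\tilde F[q_l\omega^i\Phi]-\tilde F[q_l\omega^{i-1}\Phi]$. The weights $(1+\delta)^{-i-1}$ are monotone, so summation by parts and (5) give the bound. ∎

For $|x|^s>2$ we have $\|v\|\le C$ and $\det S=e_1^Tb=1+o(1)$. Part (i) of Theorem 9 follows for large $T$.

### 5.2 The Ritz values

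**The first $T/s$ cycles.** We claim that $[\pi x^t]\perp\mathcal K_m(x^{t-s})$ for $t=s,2s,\dots,T$.

Let $t<T$. By (11) and (12), component $j\le n_0$ of $[\pi x^t]$ is a multiple of $\theta^{t+p+1-j}$, or zero if the exponent is negative. The other components vanish. In every element of $\mathcal K_m(x^{t-s})$, component $j\le n_0$ has degree less than $t+p+1-j$. This gives the orthogonality.

For $t=T$ there is the additional constant $F[\Phi_0]$, which is orthogonal to $z_1,\dots,z_p$. When we evaluate an element of $\mathcal K_m(x^{T-s})$ at $\theta=0$ by (12), we may replace $b$ by $v$. Since $x^{T-s}v$ is a polynomial, the only poles are the $\mu_l$. The value is thus a combination of the $v(\mu_l)$, and the claim holds again.

By Lemma 4 with $f=x^s$, all shifts in these cycles are zero. Restart $T/s$ keeps $\mathcal U_0$.

**The later cycles.** Let $P_k$ be the orthogonal projector onto $\mathcal U_k$. The functions $v(\mu_l)e^{\lambda_l\theta}$ are linearly independent, uniformly in $\delta\in[0,1]$ by compactness. They are orthogonal to $F[\omega^k\Phi_0]$ by the choice of the $z_j$. Hence (13) gives

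$$
(I-P_k)g_k=F[\omega^k\Phi_0]+O(\eta)+o(1).\tag{14}
$$

Let $\mathcal E_k(\gamma)\in\mathbb C^s$ collect the left sides of (3) for $q=x^T\omega^k$ and $f=\omega$. By (9), (13) and (14),

$$
\|\mathcal E_k(\gamma)-\gamma_k\|\le C(1/D+\eta)+o(1).
$$

Fix $D$ large and $\eta$ small so that, for all large $T$, this bound is at most one and

$$
\tfrac12\le\|(I-P_k)g_k\|\le\|g_k\|\le C.\tag{15}
$$

The map $\gamma\mapsto\gamma-\mathcal E(\gamma)$ then sends the product of the closed unit balls into itself. It is continuous in the product topology, because $\mathcal E_k$ is a continuous function of $\gamma_0,\dots,\gamma_{k+1}$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point [11, Thm. 5.28]. We take $\gamma$ to be such a point. Then (3) holds exactly for every $k$.

By the definition of $u_{l,k}$,

$$
\rho\mathcal Bu_{l,k}=\mu_lu_{l,k}+\mu_l^{1-T-p}(1+\delta)^{-k}g_k.
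$$

In this basis, the projection of $\rho\mathcal B$ onto $\mathcal U_k$ has the matrix $\operatorname{diag}(\mu_l)+o(1)(1+\delta)^{-k}$. For large $T$ its eigenvalues have modulus greater than one, and they converge to the $\mu_l$ as $k\to\infty$. Lemma 4 shows by induction that restart $T/s+k$ keeps $\mathcal U_k$.

The Ritz vectors have the coordinates $e_l+o(1)$. By (15), their residuals lie between two positive multiples of $|\mu_1|^{-T}(1+\delta)^{-k}$. They therefore tend to zero. Once $T$ is fixed, they are also bounded below independently of $n$ for $k\le k_{n+1}=1/\delta$. We set

$$
N=T/s+k_{n+1}=O(n^{6s+3}).
$$

This proves (ii), except for the lower bound in the first $T/s$ cycles, which is included in the next step.

### 5.3 The singular values

**The restarts before $T/s+k_{n_0+1}$.** Their number does not depend on $n$, and their bases involve only the first $n_0$ coordinates. By Lemma 3 and (11), such a basis of degree $t$ has exactly $\min(t+1,n_0)$ nonzero singular values. This count holds for the spaces $\mathcal K_{p+1}(x^{is})$ and $\mathcal K_{p+1}(x^T\omega^k)$ in question for every admissible choice of $\gamma$, of $\delta\in[0,1]$ and of $z_1,\dots,z_{n_0}$.

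These data range over a compact set that does not depend on $n$, and the spaces depend continuously on them. The nonzero singular values thus have a positive lower bound. The same argument applies to the residuals in the first $T/s$ cycles, which are nonzero by Lemma 3.

**The restarts $T/s+k$ with $k\ge k_{n_0+1}$.** Let $r\le n$ be the largest index with $k_r\le k$, so that $r>n_0$. For $j>r$, component $j$ of $b$ is $O(x^{-T-p-sk_j})$, while $\Psi_{p+1}$ has degree $T+p+sk$. Hence $\Psi_{p+1}$ has at most $r$ nonzero singular values. Since $g_k$ lies in its span, it suffices to bound the $r$th singular value of $g_k$ from below.

Let $a\in\mathbb C^r$ be a unit vector and $a'=(a_1,\dots,a_{r-1})$. By (13),

$$
\psi:=\sum_{j\le r}\frac{a_j}{\eta c_j}z_j^Hg_k=\sum_{j\le r}a_jF[\omega^k\chi_j]+F[\omega^k\phi]+o(1),
$$

where

$$
\phi=\sum_{j\le r}a_j\beta_j+\frac{\sqrt{n_0}}\eta\sum_{j\le n_0}a_jz_j^H\Phi_0.
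$$

The $\beta_j$ contain disjoint sets of powers of $\omega$. By (5), there is therefore a number $\Lambda\ge1$, depending only on $m,p,R,D,\eta$, such that $\phi$ has size at most $\Lambda$ and

$$
\|F[\omega^k(\phi-a_r\beta_r)]\|\le\Lambda\|a'\|.
$$

Set $\nu=1/(64\Lambda)$ and choose $L$ and $T_0$ by Lemma 10. Finally, fix $T$ so large that the earlier requirements hold and the $o(1)$ term in $\psi$ is at most $\nu$. Lemma 10(c) gives

$$
\Big\|\psi-\sum_{j\le r}a_j\tau_{j,k}w_j^k\hat E_j-F[\omega^k\phi]\Big\|\le3\nu,
$$

with $\tau_{j,k}=1$ for $j<r$. Applying $\Pi$ and using Lemma 10(a) and (b), we get

$$
\|\psi\|\ge\tfrac12\|a'\|-4\nu.\tag{16}
$$

If $k<k_{r+1}$, we also evaluate at $\theta=0$. The combination of the $\hat E_j$ contributes at most $2\|\Pi1\|\le2\nu$, so (10) gives

$$
\|\psi\|\ge|a_r|-\Lambda\|a'\|-5\nu.\tag{17}
$$

We use (16) if $\|a'\|\ge1/(4\Lambda)$, and (17) otherwise. In the remaining case $k\ge k_{n+1}$, inequality (16) holds with $a$ in place of $a'$. In all cases $\|\psi\|\ge1/(16\Lambda)$. Since $c_j\ge n^{-1/2}$, it follows from (15) that

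$$
\sigma_r(\Psi_{p+1})\ge\frac{\eta}{16\Lambda\sqrt n\,\|g_k\|}\ge\frac{\kappa}{\sqrt n}.
$$

From restart $N$ on we have $r=n$. This completes the proof of Theorem 9. ∎

**Remark 12.** At restart $N$, the bound on $\sigma_n$ in Observation 2 is attained up to a constant factor. The degree is then polynomial in $n$, so (1) can hold only with $C\ge(n-p)!/n^{O(1)}$. Moreover, every approximation of this basis with at most $n/2$ stored vectors has a Frobenius error of at least $\kappa/\sqrt2$.

## 6 Memory requirements of the implicit restart

We now include the locking and the approximations. Let $\bar r(\varepsilon)$ be the supremum of $r_{\max}$ over all constant starting functions and all analytic $M$, of any size, with $M(0)=I$ and $\|M\|\le K$ on $\Omega$.

**Theorem 13.** Let $m\ge\max(2p,3)$ and $R>0$, and let $K_0,\kappa$ be as in Theorem 9. Assume exact arithmetic, $K\ge\max(K_0,2)$ and a locking tolerance below $\kappa$. Then the following statements hold as $\varepsilon\to0$.

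(a) With SVD compression at every restart and no degree reduction, $\bar r(\varepsilon)=\Theta(\varepsilon^{-2})$.

(b) With both approximations and $R\le1$, again $\bar r(\varepsilon)=\Theta(\varepsilon^{-2})$.

(c) With both approximations and $R>1$, we have $\bar r(\varepsilon)=O(\log(1/\varepsilon))$.

In (a) and (b), every integer $n$ with $n_0<n<\kappa^2\varepsilon^{-2}$ is reached by $r$ within $K_0n^{6s+3}$ restarts on some problem.

*Proof.* The upper bounds in (a) and (b) are Observation 2. For the lower bound in (a), take the problem of Theorem 9 with $\varepsilon<\kappa/\sqrt n$. During the first $N$ restarts nothing is locked, by (ii), and only zero singular values are discarded, by (iii). By induction the algorithm coincides with the exact iteration, and it stores $n$ vectors after restart $N$.

For (b), append to $M$ a diagonal block with the entries $1+\frac12(\lambda/R)^i$, $1\le i\le mN+1$. This changes neither the eigenvalues in $\Omega$ nor the iteration. Since $R\le1$, it ensures $\|M_i\|\ge i!/2$ for these $i$. The left side of (2) is then at least $1/2$ during the first $N$ restarts, so the degree is not reduced.

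For (c), Cauchy's estimate gives $\|M_i\|\le K\,i!\,R^{-i}$. With $\tilde d=d-s$, the left side of (2) is at most $Ks\,d^{s-1}R^{s-d-1}$. This is less than $\varepsilon$ for all $d\ge d_0$, where $d_0=O(\log(1/\varepsilon))$. Each cycle after the first raises the degree by at most $s$, so the degree never exceeds $\max(d_0,m)+s$. The SVD keeps at most $(p+1)(d+1)$ vectors, and a cycle adds at most $s$. ∎

**Remark 14.** By (a), the logarithmic bound in (c) cannot be obtained from the SVD compression alone. Part (c) concerns only the memory and says nothing about the accuracy of the truncated factorization.

## 7 Concluding remarks and outlook

For $m\ge\max(2p,3)$, boundedness of the NEP, separation of its eigenvalues and convergence of the iteration do not imply any decay of the singular values beyond the trivial one. An improvement of (1) has to use further information about the problem or the run.

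Our result is a worst-case statement and is consistent with the small ranks reported in [9]. The constants come partly from compactness, the number of restarts is a polynomial of high degree, and the wanted eigenvalues approach $\partial\Omega$ as $n$ grows. We have not treated rounding errors or the range $m<\max(2p,3)$. It remains open how few restarts suffice to reach a given rank, and whether SVD compression alone admits a better bound for special classes such as delay eigenvalue problems.
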